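# Relative Accuracy Estimate and a Subcubic Algorithm for SimRank Computation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SimRank measures the similarity of two nodes in a directed graph through the similarity of their in-neighbours. Lizorkin, Velikhov, Grinev and Turdakov proved that $k$ iterations, each taking $O(n^3)$ time, compute it with absolute error at most $C^{k+1}$, where $C$ is the decay factor. However, positive scores can be exponentially small, and the iteration may need $\Omega(n^2)$ steps to distinguish them from zero.

We strengthen the absolute guarantee to a relative one, for every directed graph with $n$ nodes and $m$ links and every fixed rational $C\in(0,1)$. A deterministic algorithm approximates every score $s$ by a value in $[s^{1+\varepsilon},s]$ using $O(n(n+m)\log(1/\varepsilon))$ arithmetic operations. Our main result is a randomized algorithm which, for $\varepsilon\ge n^{-O(1)}$, computes all scores with relative error $\varepsilon$ in $O(n^{2.843})$ bit operations, with probability at least $1-1/n$.

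## 1. INTRODUCTION

Similarity scores are commonly used to rank objects against a given object. SimRank [10] derives such scores from links alone, as the solution of a recursive system of equations.

The basic guarantee for solving this system is due to Lizorkin et al. [11]. They bounded the absolute error after $k$ iterations by $C^{k+1}$, showed that the bound is attained, and reduced the cost of an iteration to $O(n^3)$. Fast matrix multiplication later reduced that cost further [19].

Two issues remain. The first is that an absolute bound says nothing about scores below it, and so does not determine their ranking. On some graphs, about half of all pairs have a positive score that is still reported as zero after $\Omega(n^2)$ iterations.

The second is that fast matrix multiplication does not directly give relative accuracy. One can sum the linearized SimRank series [12] by repeated squaring [16], which takes cubic time up to logarithmic factors with ordinary floating-point products. Fast products use subtraction, which destroys small entries unless very long numbers are kept.

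We address both issues for arbitrary directed graphs and a fixed decay factor. The contributions are the following.

- **A stronger accuracy estimate.** At the asymptotic cost of $O(\log(1/\varepsilon))$ partial-sums iterations, we compute $R$ with $s^{1+\varepsilon}\le R\le s$ for every pair. This implies absolute error $\varepsilon$. Replacing $\log(1/\varepsilon)$ by $\log(n/\varepsilon)$ gives relative error $\varepsilon$ (Proposition 2).
- **A subcubic algorithm for relative accuracy.** Let $\omega\in[9/4,3)$ be any upper bound on the matrix multiplication exponent, and let $\varepsilon\ge n^{-O(1)}$. With probability at least $1-1/n$, we obtain $(1-\varepsilon)s\le R\le s$ for every pair in $n^{(9+\omega)/4+o(1)}$ bit operations (Proposition 7). The bound $\omega<2.3714$ of [1] gives $O(n^{2.843})$. The bound $9/4$ of the recent preprint [14] gives $n^{2.8125+o(1)}$.

Sect. 2 recalls the required properties of SimRank. Sect. 3 proves the accuracy estimate, and Sect. 4 develops the subcubic algorithm. Sect. 5 discusses earlier work, and Sect. 6 lists open questions.

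## 2. SIMRANK OVERVIEW

Let $G(V,E)$ have $n$ nodes and $m$ links, and let $I(a)$ be the set of in-neighbours of $a$. SimRank is defined by $s(a,a)=1$ and

$$s(a,b)=\frac{C}{|I(a)||I(b)|}\sum_{u\in I(a)}\sum_{v\in I(b)}s(u,v),\qquad a\ne b. \tag{1}$$

The right-hand side is zero if either set is empty. The conventional iterates $R_k$ are obtained by applying these equations $k$ times to the identity matrix.

Write $S$ for the symmetric matrix of scores, and put $c=\sqrt C$. Let $A(a,u)=c/|I(a)|$ for $u\in I(a)$, and $A(a,u)=0$ otherwise. The *weight* of a walk $u_0,\dots,u_t$ is $\prod_i A(u_{i-1},u_i)$. We use three properties.

1. Let two walkers start at $a$ and $b$ and move simultaneously to independent uniform in-neighbours. Let $t^*$ be their first meeting time, which is infinite if they never meet or one gets stuck first. Then $s(a,b)=\mathbb E\,C^{t^*}$ [10]. The iterate $R_k(a,b)$ is the contribution of $t^*\le k$, and $0\le s-R_k\le C^{k+1}$ [11].

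2. Every positive score is at least $2^{-\Lambda}$, where $\Lambda=\lceil n^2\log_2(n^2/C)\rceil$. Indeed, a shortest way to meet repeats no node pair, and each step contributes a factor of at least $C/n^2$.

3. By (1), the matrix $D=S-ASA^{\mathsf T}$ is diagonal, with diagonal entries in $[1-C,1]$. This gives the linearization [12]

$$S=\sum_{t\ge0}A^tD(A^t)^{\mathsf T}. \tag{2}$$

Throughout, $C$ is a fixed rational number, $0<\varepsilon\le1/2$, and inequalities between matrices are entrywise. The notation $\tilde O$ hides powers of $\log n$, and $\operatorname{nnz}$ counts non-zero entries. Floating-point numbers have $O(\log(n/\varepsilon))$ bits in both mantissa and exponent.

## 3. RELATIVE ACCURACY ESTIMATE

We first show that the conventional iteration has to be changed.

**Note 1.** *The conventional iteration can require $\Omega(n^2)$ steps to reach any relative error below one.*

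Take Wielandt's graph on $\{0,\dots,n-1\}$, with $I(i)=\{i+1\}$ for $i<n-1$ and $I(n-1)=\{0,1\}$. It is strongly connected and has cycles of coprime lengths $n-1$ and $n$, so all scores are positive.

Walkers from distinct nodes can first meet only at node 1. A walker from $a\ge1$ visits that node at times $1-a+j(n-1)+i$, where $0\le i\le j$. Suppose $a,b\ge1$ have cyclic distance $\Delta$ modulo $n-1$. A meeting then requires $i\ge\Delta$ for one of the walkers, so $R_k(a,b)=0$ for $k\le(\Delta-1)n$. About half of the pairs have $\Delta\ge n/4$.

The modified iteration applies to any system

$$x=f+Px,\qquad 0\le f\le1,\quad P\ge0, \tag{3}$$

in which the row sums of $P$ are at most $c<1$. Each unknown waits until a decreasing threshold reaches its own scale, and is then active for only $L$ rounds.

**Algorithm 1.** Iteration with a decreasing threshold

Input: $P,f,c,L$. Output: $y$.

1. Set $\sigma=(1-c)/2$, $\rho=(1+c)/2$, $\theta=1$, $y=0$ and $r=f$.
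2. While $r\ne0$, perform a round consisting of lines 3–6.
3. Select all $u$ with $r(u)>\sigma\theta$. Let $z$ equal $r$ on these unknowns and zero elsewhere.
4. Set $y\leftarrow y+z$ and $r\leftarrow r-z+Pz$.
5. Set $r(u)\leftarrow0$ for every $u$ first selected at least $L-1$ rounds before the current one.
6. Replace $\theta$ by any number between $\max r$ and $\rho\theta$.

**Proposition 1.** *Each equation is satisfied up to a relative error that decreases exponentially in $L$. Precisely, with $\eta=4\rho^L/(1-c)^2$, the output satisfies*

$$y\le f+Py\le(1+\eta)y. \tag{4}$$

*Proof.* Let $\theta_k$ be the threshold in round $k$. If $r\le\theta_k$ at the start of this round, then $r-z\le\sigma\theta_k$ and $Pz\le c\theta_k$. Hence $r\le\rho\theta_k$ after line 4. Line 6 is therefore well defined and maintains $r\le\theta$.

An unknown with positive residual is eventually selected or cleared, and each unknown is selected at most $L$ times. Thus the algorithm terminates.

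Let $q(u)$ be the total amount erased from $r(u)$ in line 5. The identity $y+r+q=f+Py$ holds throughout. If $u$ is never selected, then $q(u)=0$. If it is first selected in round $k$, then $y(u)>\sigma\theta_k$ and

$$q(u)\le\sum_{j\ge k+L-1}\rho\theta_j\le\frac{\rho^L\theta_k}{1-\rho}\le\eta\,y(u).$$

Since $r=0$ at termination, (4) follows. ∎

To apply this to SimRank, we treat the scaled partial sums of [11] as additional unknowns:

$$p(a,v)=\sum_uA(a,u)s(u,v),\qquad s(a,b)=\sum_vA(b,v)p(a,v)\quad(a\ne b).$$

Together with $s(a,a)=1$, this is a system (3) with $2n^2$ unknowns and $\operatorname{nnz}(P)\le2nm$. Let $R$ be the part of its output that corresponds to $s$.

**Proposition 2.** *Algorithm 1 computes $R$ in $O(Ln(n+m))$ arithmetic operations, and every pair satisfies*

$$s(a,b)^{1+\gamma}\le R(a,b)\le s(a,b),\qquad \gamma=\frac{4\rho^L}{(1-c)^3}. \tag{5}$$

*In particular, $L=O(\log(1/\varepsilon))$ gives $\gamma\le\varepsilon$ and absolute error at most $\varepsilon$, independently of the graph. Taking $L=O(\log(n/\varepsilon))$ gives relative error at most $\varepsilon$.*

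*Proof.* Iterating the left inequality in (4) gives $y\le x$.

The unknowns $s(a,a)$ receive the value 1 in the first round. Their rows in $P$ are zero, and $f$ vanishes elsewhere. The right inequality in (4) thus gives $y\ge f+Py/(1+\eta)$. Consequently $R$ is at least the exact SimRank with decay factor $C/(1+\eta)^2$.

This factor is at least $C^{1+\gamma}$, because $\ln(1/c)\ge1-c$. Property 1 and Jensen's inequality give

$$R(a,b)\ge\mathbb E\,(C^{t^*})^{1+\gamma}\ge s(a,b)^{1+\gamma}.$$

The two consequences follow from $s-s^{1+\gamma}\le\gamma s\ln(1/s)$ and Property 2.

For the running time, take $\theta_k=\rho^k$ and keep a list of the unknowns with positive residual. Each entry of $P$ is used at most $L$ times, so it remains to bound the cost of scanning the list.

Suppose the row of $u$ has $d$ non-zero entries, each equal to $c/d$. If $u$ first receives a contribution in round $k$, that contribution exceeds $(c/d)\sigma\rho^k$. Thus $u$ is selected within $O(1+\log d)$ rounds, and leaves the list for good after $L$ more. Summing over the unknowns gives the stated cost. ∎

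**Note 2.** *Algorithm 1 can be run in floating-point arithmetic.* Its only subtraction sets selected entries to zero. Suppose there are $N$ unknowns, and round values down and thresholds up, with unit roundoff $\mu$. A contribution undergoes $O(NL)$ roundings before it is selected or erased. For $NL\mu$ small, (4) therefore holds for the exact sum of the selected vectors, with $\eta$ increased by $O(NL\mu)$. The stored $y$ is within a factor $1-O(L\mu)$ of that sum.

**Corollary 1.** *Suppose that (3) has $N\le n^{O(1)}$ unknowns, row sums at most $1/2$, and floating-point data whose positive entries are at least $2^{-n^{O(1)}}$. For $\delta\ge n^{-O(1)}$, its solution can be computed with entrywise relative error $\delta$ in $\tilde O(N+\operatorname{nnz}(P))$ bit operations.*

*Proof.* As in Property 2, positive entries of $x$ are at least $2^{-n^{O(1)}}$. Hence the first $j_0=n^{O(1)}$ terms of $x=\sum_jP^jf$ sum to at least $(1-\delta/2)x$. By (4),

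$$x\ge y\ge\sum_j(1+\eta)^{-j-1}P^jf\ge(1+\eta)^{-j_0}(1-\delta/2)x.$$

So $L=O(\log n)$ suffices. Store the residuals in a heap and choose $\theta=\max r$ in line 6, so that every round after the first selects an unknown. Note 2 accounts for rounding. ∎

## 4. OPTIMIZATION TECHNIQUES

On dense graphs, Proposition 2 takes cubic time. We reduce this by solving a smaller system for the pairs that contain a node of a random *hub set*, and then recovering the other scores.

Subsect. 4.1 provides the matrix product needed for the recovery. The main difficulty lies in the smaller system. While one walker travels to a hub, the other must make the same number of steps, and each possible number requires a different dense power of $A$. Subsect. 4.2 shows that these powers can share their dense factors. Subsect. 4.3 constructs the hub system, and Subsect. 4.4 gives the algorithm.

Fix $\omega\in[9/4,3)$ not smaller than the matrix multiplication exponent. This exponent is the same over $\mathbb Q$ and $\mathbb C$ [4]. Integer matrices of order $\tilde O(n)$ with $b$-bit entries, $b\le n^{O(1)}$, can therefore be multiplied in $b\,n^{\omega+o(1)}$ bit operations.

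Assume $\varepsilon\ge n^{-\kappa}$ for a constant $\kappa$, and let $n$ be sufficiently large. Set

$$\delta=\varepsilon/n^3,\qquad \ell=\lceil n^{(3-\omega)/4}\rceil,\qquad \tau=\ell^2,\qquad K=\lceil\kappa'\log n\rceil,$$

$$g=1+\lfloor\log_2\tau\rfloor,\qquad J=256Kg^2,\qquad T_0=2K\tau,\qquad T=JT_0.$$

Here $\kappa'$ is a sufficiently large constant depending on $C$ and $\kappa$. Note that $T=\tilde O(\tau)$.

### 4.1 Products with One Short Factor

Call a matrix *short* if its entries lie in $[0,1]$ and are multiples of $2^{-b}$, with $b=\tilde O(\tau)$. The next proposition adapts the sorting technique used for node-weighted shortest paths [5].

**Proposition 3.** *Let $F$ be short and let $Y$ be a non-negative floating-point matrix, with all dimensions at most $N=\tilde O(n)$. Then $FY$ can be computed with entrywise relative error $\delta$ in $\ell^3n^{\omega+o(1)}+\tilde O(n^3/\ell)$ bit operations.*

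*Proof.* For each $(a,v)$, we first find an index $u^*$ maximizing $Y(u,v)$ subject to $F(a,u)Y(u,v)>0$. Sort the positive entries of each column of $Y$ and cut them into $\ell$ groups of size at most $\lceil N/\ell\rceil$. With $\ell$ products of zero-one matrices, determine which groups meet the support of each row of $F$. Scanning the highest such group finds $u^*$. If there is no such group, the output entry is zero.

Put $b'=b+\lceil\log_2(2N/\delta)\rceil$, and divide the positive entries of each column into bands $[2^{ib'},2^{(i+1)b'})$. The entries two or more bands below $Y(u^*,v)$ contribute at most

$$N2^{-b'}Y(u^*,v)\le(\delta/2)F(a,u^*)Y(u^*,v).$$

Thus only two bands are needed for each output entry.

A band with at most $N/\ell$ entries is summed directly in floating point. Each column has fewer than $\ell$ larger bands, and each of these scales to a vector of $\tilde O(\tau)$-bit integers. All their contributions are obtained from $\ell$ integer matrix products, at total cost $\ell\tau n^{\omega+o(1)}$. ∎

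### 4.2 Common Factors for Matrix Powers

We cut a walk at two visits to the same node, so that the middle piece is closed and can absorb changes in the total length. If the walk visits many nodes, a small sample of nodes contains a suitable one. If it visits few nodes, it returns to them often, and a small sample of times suffices. The following random procedure covers both cases and lets us count each walk almost exactly once.

**Definition 1.** A *setting* is sampled as follows. Choose $\nu$ uniformly among the $g$ powers of two in $[1,\tau]$, and put

$$p=\min(1,4K/\nu),\qquad \pi=\min(1,8Kp).$$

Include each node in a set $Z$ with probability $\nu/\tau$. Include each integer of $[0,2T]$ in each of two sets $\Gamma,\Gamma'$ with probability $\pi$. All inclusions are independent.

Given a setting, a *trial* runs along a walk and uses independent coins.

- Until a node has been locked, each visit to a node of $Z$ *locks* that node with probability $1/(4\nu)$. Locking raises $K$ flags.
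- At every visit to the locked node, including the locking visit, each raised flag is lowered with probability $p$. When no flag remains, the trial *succeeds* and ends.
- Before each move, an unfinished trial is aborted with probability $1/(2\tau)$.

For a successful trial on a walk of length $t$, consider the visits to the locked node from locking through success. The *first cut* is the first of these whose time belongs to $\Gamma$. The *second cut* is the first of these, at or after the first cut, for which the number of remaining steps belongs to $\Gamma'$.

The algorithm samples only the settings. The coins are averaged out in the matrix entries.

**Proposition 4.** *Fix a walk of length $t$, where $\tau\le t\le2T$. Over the setting and the coins, the trial*

1. *succeeds before time $\tau$ with probability at least $1/(128g^2)$;*
2. *succeeds without having both cuts with probability at most $3\cdot2^{-K}$;*
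3. *succeeds after time $T_0$ with probability at most $2^{-K}$.*

*Proof.* For the first claim, consider only the times $0,\dots,\tau-1$. For some power of two $\nu$, the nodes whose number of visits lies in $[\nu,2\nu)$ account for at least $\tau/g$ times. Condition on choosing this $\nu$, which has probability $1/g$.

Call a visit to one of these nodes *good* if at least $\nu/2$ visits to it remain, counting the current one. There are at least $\tau/(2g)$ good visits.

Ignore aborts for the moment, and toss a locking coin at every time. Call a time *triggered* if its node is in $Z$ and its coin succeeds. This has probability $1/(4\tau)$. Given that a good visit is triggered, the expected number of other triggered times is at most

$$\frac{2\nu}{4\nu}+\frac{\tau}{4\tau}=\frac34.$$

Locking therefore occurs at any specified good visit with probability at least $1/(16\tau)$. These events are disjoint, so one of them occurs with probability at least $1/(32g)$.

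After such a visit, some flag survives the remaining visits with probability at most $Ke^{-2K}\le1/2$. Independently, no abort occurs in $\tau$ moves with probability at least $1/2$. Multiplying the probabilities proves the first claim.

If $\pi=1$, both cuts occur at the locking visit. Otherwise put $r=\lfloor1/(4p)\rfloor\ge1/(8p)$. Success within the first $2r$ visits from locking has probability at most $(2rp)^K\le2^{-K}$. If success comes later, both cuts exist provided that one of the first $r$ visits meets the condition for $\Gamma$ and one of the next $r$ meets the condition for $\Gamma'$. Given $\nu$, these sets are independent of the course of the trial. Each requirement thus fails with probability at most $(1-\pi)^r\le e^{-K}$. This proves the second claim.

The third claim follows from $(1-1/(2\tau))^{T_0}\le e^{-K}$. ∎

**Proposition 5.** *The powers $A^T,\dots,A^{2T}$ have common outer factors and sparse middle factors. Precisely, with probability at least $1-n^{-2}$ one can construct matrices $U,Q,M_t$ with entries in $[0,1]$ and dimensions $\tilde O(n)$, such that $\operatorname{nnz}(M_t)=\tilde O(n\tau)$ and*

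$$(1-\delta)A^t\le UM_tQ\le(1+\delta)A^t\qquad(T\le t\le2T). \tag{6}$$

*The construction uses $\tilde O(\ell)$ matrix products of order $\tilde O(n)$ and $\tilde O(n^2\tau+n\tau^3)$ further arithmetic operations.*

*Proof.* For a function $\varphi$ on walks of length $t$, let $A^t[\varphi](a,b)$ be the sum, over walks from $a$ to $b$, of the weight times $\varphi$.

**One setting.** Let $\varphi_t$ be the probability, given the setting, that the trial succeeds and has both cuts. We factor $A^t[\varphi_t]$ exactly.

Put $\lambda=1-1/(2\tau)$ and

$$A_0=\lambda\operatorname{diag}\!\left(1-\frac{\mathbf 1_Z}{4\nu}\right)A.$$

Starting from $a$, the weight of locking $z\in Z$ at time $t_0$ is $A_0^{t_0}(a,z)/(4\nu)$.

Let $e_z(d)$ be the weight of walks from $z$ that first return to $z$ after $d\ge1$ steps. These numbers are determined recursively by

$$A^d(z,z)=\sum_{j=1}^d e_z(j)A^{d-j}(z,z). \tag{7}$$

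Count flags just before they are lowered at a visit. One return of length $d$ is then described by the $K\times K$ matrix

$$\Phi_z(d)(i,i')=\lambda^de_z(d)\binom{i}{i'}(1-p)^{i'}p^{i-i'}\qquad(1\le i'\le i\le K),$$

whose other entries are zero.

For a set of times $\Xi$, let $\Phi_z^\Xi(x,y)$ describe sequences of returns that start at time $x$ and first meet $\Xi$ at time $y$. It is zero if $x>y$. If $x\in\Xi$, it is the identity for $y=x$ and zero otherwise. In the remaining cases,

$$\Phi_z^\Xi(x,y)=\sum_{d=1}^{y-x}\Phi_z(d)\,\Phi_z^\Xi(x+d,y). \tag{8}$$

The weights of succeeding exactly $d$ steps after a visit form a vector $w_z(d)$, where

$$w_z(0)(i)=p^i,\qquad w_z(d)=\sum_{j=1}^d\Phi_z(j)\,w_z(d-j)\quad(d\ge1). \tag{9}$$

For $z\in Z$, $t_1\in\Gamma$, $t_2\in\Gamma'$ and $1\le i,i'\le K$, define

$$
\begin{aligned}
U^\circ\big(a,(z,t_1,i)\big)&=\frac1{4\nu}\sum_{t_0=0}^{t_1}A_0^{t_0}(a,z)\,\Phi_z^\Gamma(t_0,t_1)(K,i),\\
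M_t^\circ\big((z,t_1,i),(z,t_2,i')\big)&=\Phi_z^{-\Gamma'}(t_1-t,-t_2)(i,i'),\\
Q^\circ\big((z,t_2,i'),b\big)&=\sum_{d=0}^{t_2}w_z(d)(i')\,A^{t_2-d}(z,b).
\end{aligned}
$$

Entries of $M_t^\circ$ with different locked nodes are zero. The three factors describe the pieces before, between and after the cuts. Every successful run with both cuts has exactly one such decomposition, so

$$U^\circ M_t^\circ Q^\circ=A^t[\varphi_t]. \tag{10}$$

Since $A$ is substochastic, all entries of the factors are probabilities.

By Chernoff bounds, $|Z|=O(n\nu/\tau)$ and $|\Gamma|,|\Gamma'|=\tilde O(\tau/\nu)$, except with probability $n^{-4}$. The inner dimensions are then $\tilde O(n)$, and each row of $M_t^\circ$ has $\tilde O(\tau)$ non-zero entries.

**Repeating the trial.** Sample $J$ independent settings, marked by superscripts $(j)$, and start trial $j$ at time $(j-1)T_0$. By (10), the matrix

$$N_j=A^{T_0}-U^{(j)}M_{T_0}^{(j)}Q^{(j)}$$

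satisfies $0\le N_j\le A^{T_0}$. Form $U$ by placing the matrices $N_1\cdots N_{j-1}U^{(j)}$ side by side. Form $Q$ by stacking the $Q^{(j)}$, and let $M_t$ be block diagonal with blocks $M^{(j)}_{t-(j-1)T_0}$. The bounds on entries, dimensions and sparsity continue to hold.

Fix a walk of length $t\in[T,2T]$, and consider its suffix from time $(j-1)T_0$. Let $\beta_j$ be the value of $\varphi^{(j)}_{t-(j-1)T_0}$ on this suffix. Let $\alpha_j$ be the value of $\varphi^{(j)}_{T_0}$ on its first $T_0$ steps. Then $UM_tQ=A^t[\chi]$, where

$$\chi=\sum_{j=1}^J\beta_j\prod_{i<j}(1-\alpha_i).$$

Replacing $\beta_j$ by $\alpha_j$ makes the sum telescope. Hence

$$|\chi-1|\le\sum_j|\beta_j-\alpha_j|+\prod_j(1-\alpha_j).$$

Compare $\alpha_j$ and $\beta_j$ with the conditional probability that trial $j$ succeeds within $T_0$ steps. Proposition 4 gives

$$\mathbb E|\beta_j-\alpha_j|\le7\cdot2^{-K},\qquad \mathbb E\,\alpha_j\ge\frac1{128g^2}-3\cdot2^{-K}\ge\frac1{256g^2}.$$

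For a fixed walk the $\alpha_j$ are independent, so $\mathbb E|\chi-1|\le8J2^{-K}$. Summing over walks yields

$$\mathbb E\,\big|(UM_tQ-A^t)(a,b)\big|\le8J2^{-K}A^t(a,b).$$

Markov's inequality and a union bound over $a,b,t$ prove (6).

**Cost.** We use baby steps and giant steps [15]. Put $h=\lceil\sqrt{2T+1}\rceil=\tilde O(\ell)$, and compute $A^j$ and $A^{jh}$ for $j\le h$. Each required $A^d(z,z)$ is now one inner product. For each setting, the recurrences (7)–(9) take $\tilde O(\tau^3)$ operations per node.

Each column of $U^\circ$ is a polynomial in $A_0$, of degree at most $2T$, applied to a coordinate vector. Split every polynomial into $h$ blocks of $h$ coefficients. From the powers $A_0^j$, $j<h$, evaluate all blocks for all columns in $\tilde O(n^2\tau)$ operations. Horner's rule in $A_0^h$ combines them with $h$ matrix products. The rows of $Q^\circ$ are treated in the same way. Combining the settings takes $O(J)$ more products. ∎

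### 4.3 Selecting Hub Pairs

Equation (2) expresses $s(a,b)$ as a sum over *pair walks*. A pair walk consists of two walks of equal length, from $a$ and from $b$, with a common last node $z$. Its weight is the product of their weights and $D(z,z)$.

**Definition 2.** Include each node in the *hub set* $H$ independently with probability $K/\ell$. Divide the times $1,\dots,2KT$ into $K$ phases of length $2T$. For each phase, choose one of the two walkers uniformly, and choose $\ell$ independent uniform *inspection times* in the second half of the phase, merging repetitions. A pair walk is *stopped* at the first inspection time at which the chosen walker is in $H$.

Only one walker is inspected in each phase, so the weight of reaching an inspection factors between the two walkers.

Let $A_t^{(i)}$ be the part of $A^t$ contributed by walks that avoid $H$ at all inspections of walker $i$ up to and including time $t$. The pair walks that end before time $2KT$ without being stopped contribute

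$$B=\sum_{t<2KT}A_t^{(1)}D\,(A_t^{(2)})^{\mathsf T}.$$

Suppose phase $j$ inspects walker $i$, and let $t$ be one of its inspection times. Let $F_t$ be the $n\times|H|$ matrix of weights of length-$t$ walks that end in $H$ and avoid $H$ at the earlier inspections of walker $i$. The other walker has the matrix

$$A^{(3-i)}_{2(j-1)T}\,A^{t'},\qquad t'=t-2(j-1)T\in(T,2T].$$

We replace $A^{t'}$ by its factorization (6). Put $U_j=A^{(3-i)}_{2(j-1)T}U$, and for an $|H|\times n$ matrix $Y$ define

$$\mathcal L_j(Y)=\sum_{t}F_t\,Y\,Q^{\mathsf T}M_{t'}^{\mathsf T}U_j^{\mathsf T}, \tag{11}$$

where $t$ runs over the inspection times of phase $j$. Let $\mathcal L(Y)$ be the sum of $\mathcal L_j(Y)$ over the phases inspecting walker 1, plus the sum of $\mathcal L_j(Y)^{\mathsf T}$ over the other phases. A subscript $H$ denotes restriction to the rows in $H$.

**Proposition 6.** *The hub rows determine all scores up to a small relative error. Precisely, with probability at least $1-2n^{-2}$, we have $|H|=\tilde O(n/\ell)$, the conclusions of Proposition 5 hold, and*

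$$(1-2\delta)S\le B+\mathcal L(S_H)\le(1+\delta)S. \tag{12}$$

*Proof.* The size bound follows from a Chernoff bound.

Split each stopped pair walk at its stopping time. The continuations from a pair $(u,v)$ have total weight $s(u,v)$. As $S$ is symmetric, the stopped walks contribute exactly $\mathcal L(S_H)$ when true powers of $A$ are used in (11). By (6), it suffices to show that unstopped pair walks of length at least $2KT$ contribute at most $\delta S$.

First consider pair walks from $(a,b)$ that visit a given pair $(u,v)$ more than $K$ times. Let $q$ be the total weight of prefixes that first reach $(u,v)$. Then $q\,s(u,v)\le s(a,b)$. The total weight of first returns to $(u,v)$ is at most $C$, since the row sums of $A\otimes A$ are at most $C$. These walks therefore weigh at most $qC^Ks(u,v)\le C^Ks(a,b)$. Summing over $(u,v)$ gives $n^2C^Ks(a,b)$.

Now fix a pair walk of length at least $2KT$ that visits every pair at most $K$ times. Within the second half of a phase, call a node *heavy* for a walker if that walker visits it more than $T/\ell$ times. Each walker has at most $\ell$ heavy nodes. Both walkers are thus at heavy nodes at no more than $K\ell^2\le T/2$ times. Hence one of them spends at least $T/4$ times at nodes that are not heavy for it.

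Except with probability $2^{-K}$, some phase inspects such a walker. Consider the first such phase. Count this walker's visits to hubs that are not heavy, and divide by $T/\ell$. The result is a sum of independent variables in $[0,1]$ with mean at least $K/4$. It is at least $K/8$ except with probability $e^{-K/32}$. In that case, all $\ell$ inspections miss $H$ with probability at most $e^{-K/8}$.

The expected omitted weight at $(a,b)$ is consequently at most

$$(n^2C^K+3e^{-K/32})\,s(a,b).$$

Markov's inequality and a union bound finish the proof. ∎

The matrices $B$, $F_t$ and $U_j$ require $\tilde O(\ell)$ matrix products. Indeed, there are $\tilde O(\ell)$ inspection times and phase boundaries. Between consecutive ones, $t$ and $t+d$, each $A_t^{(i)}$ is multiplied by $A^d$. At an inspection, the hub columns of the inspected walker's matrix are copied to $F_{t+d}$ and then cleared. The interval contributes

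$$A_t^{(1)}\Big(\sum_{e<d}A^eD(A^e)^{\mathsf T}\Big)(A_t^{(2)})^{\mathsf T}$$

to $B$. Both the power and the sum take $O(\log n)$ products by doubling.

### 4.4 The Subcubic SimRank Computation Algorithm

**Algorithm 2.** SimRank with relative accuracy

Input: $G(V,E),C,\varepsilon$. Output: $R$.

1. Approximate $D$ from below with relative error $\delta$.
2. Construct $U,M_t,Q$ as in Proposition 5.
3. Sample the hubs and inspections, and construct $B,F_t,U_j$.
4. Solve $Y=B_H+\mathcal L(Y)_H$ by Corollary 1.
5. Evaluate $B+\mathcal L(Y)$ by Proposition 3.
6. Multiply the result by $1-\varepsilon/2$, set its diagonal to 1, and return it.

If a sampled set exceeds its size bound, the algorithm stops with failure.

**Proposition 7.** *All SimRank scores can be computed with relative accuracy in subcubic time. Precisely, fix a rational $C\in(0,1)$, a constant $\kappa$, and an upper bound $\omega\in[9/4,3)$ on the matrix multiplication exponent. For every directed graph and $n^{-\kappa}\le\varepsilon\le1/2$, Algorithm 2 uses*

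$$n^{(9+\omega)/4+o(1)}$$

*bit operations. With probability at least $1-1/n$, its floating-point output satisfies*

$$(1-\varepsilon)s(a,b)\le R(a,b)\le s(a,b)\qquad\text{for all }a,b.$$

*Proof.* Bounded $n$ is handled by Proposition 2. For large $n$, condition on the event in Proposition 6.

**Line 1.** By Properties 1 and 3, it suffices to perform $O(\log n)$ conventional iterations with $O(\log n)$-bit fixed-point numbers. This costs $n^{\omega+o(1)}$ and changes $B$ by relative error at most $\delta$.

**Lines 2–3.** These computations have $\tilde O(\tau)$ successive stages. Each stage forms sums of polynomially many products of polynomially bounded numbers, so it amplifies absolute errors by at most $n^{O(1)}$. Fixed-point precision of $\tilde O(\tau)$ bits therefore gives any prescribed absolute accuracy $2^{-\tilde O(\tau)}$. Matrix products are taken exactly and then rounded. Since $\ell=O(n^{3/16})$ and $\omega\ge9/4$, the cost is

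$$\ell\tau n^{\omega+o(1)}+\tilde O(n^2\tau^2+n\tau^4)\le\ell^3n^{\omega+o(1)}.$$

Subtract the error bound from every computed entry and replace negative results by zero. This gives short lower approximations to $B,F_t,U_j,M_t,Q$, and true zeros remain zero.

Every positive entry of $B$, $F_t$ or $U_jM_{t'}Q$ is at least $\tfrac12(1-C)(c/n)^{4KT}=2^{-\tilde O(\tau)}$. For the last matrix this follows from (6). The precision can thus be chosen to make all these entries relatively accurate to within $\delta$. With the rounded matrices, or floating-point copies of them, (12) becomes

$$(1-\delta_1)S\le B+\mathcal L(S_H)\le(1+\delta_1)S,\qquad \delta_1=O(\delta). \tag{13}$$

**Line 4: size of the system.** We need the hub rows or the hub columns of each $\mathcal L_j(Y)$. Introduce auxiliary unknowns for the intermediate matrices in the following evaluation. The counts are totals over all $\tilde O(\ell)$ inspection times.

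| Purpose | Operation | Non-zero coefficients |
|---|---|---|
| Both | Form $YQ^{\mathsf T}$ | $\tilde O(\lvert H\rvert n^2)$ |
| Both | Form $X_t=(YQ^{\mathsf T})M_{t'}^{\mathsf T}$ | $\tilde O(\ell\lvert H\rvert n\tau)$ |
| Hub rows | Form $\sum_t(F_t)_HX_t$ for each phase | $\tilde O(\ell\lvert H\rvert^2n)$ |
| Hub rows | Multiply on the right by $U_j^{\mathsf T}$ | $\tilde O(\lvert H\rvert n^2)$ |
| Hub columns | Form $X_t((U_j)_H)^{\mathsf T}$ | $\tilde O(\ell\lvert H\rvert^2n)$ |
| Hub columns | Multiply on the left by $F_t$ and sum | $\tilde O(\ell\lvert H\rvert^2n)$ |

The resulting non-negative system has size $\tilde O(n^3/\ell+n^2\tau)=\tilde O(n^3/\ell)$.

Each route from $Y$ back to $Y$ uses one coefficient from each of $Q$, $M_{t'}$, $U_j$ and $F_t$. Multiply the first three kinds by $n^{-4}$ and the fourth by $n^{12}$. This only rescales the auxiliary unknowns. As $F_t\le c^T$, all coefficients are now at most $n^{-4}$, and all row sums are at most $1/2$. Corollary 1 solves the system in $\tilde O(n^3/\ell)$ bit operations.

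**Line 4: accuracy.** Let $\Psi(Y)=B_H+\mathcal L(Y)_H$. By the row-sum bound, $\Psi$ contracts the maximum norm by a factor of at most $1/2$. Let $Y^*$ be its fixed point. Since $B$ and the coefficients of $\mathcal L$ are non-negative, (13) gives by induction

$$(1-\delta_1)^iS_H\le\Psi^i(S_H)\le(1+\delta_1)^iS_H.$$

Letting $i\to\infty$ shows that $Y^*$ vanishes wherever $S_H$ does. Contraction also gives

$$\|Y^*-\Psi^i(S_H)\|_{\max}\le2\delta_1\,2^{-i}.$$

Taking $i=\Lambda$ and using Property 2, we conclude that $Y^*$ approximates $S_H$ with entrywise relative error $O(\Lambda\delta)$. The same holds for the computed $Y$.

**Lines 5–6.** Compute the $X_t$ directly, at the cost given in the table. For each phase, $\sum_tF_tX_t$ is one product with inner dimension at most $\ell|H|=\tilde O(n)$ and a short left factor. The subsequent product with $U_j^{\mathsf T}$ has a short right factor. Thus $2K$ applications of Proposition 3, transposed where necessary, evaluate $\mathcal L(Y)$.

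By (13) and non-negativity, the result of line 5 has relative error $O(\Lambda\delta)\le\varepsilon/3$. Line 6 makes the error one-sided and at most $\varepsilon$.

The total cost is $\ell^3n^{\omega+o(1)}+\tilde O(n^3/\ell)=n^{(9+\omega)/4+o(1)}$. ∎

The ranking estimate of [11] requires an absolute gap between two scores. A relative gap now suffices.

**Corollary 2.** *If $R$ satisfies the guarantee of Proposition 7 and $(1-\varepsilon)s(a,b)>s(a,d)$, then $R(a,b)>R(a,d)$.*

*Proof.* We have $R(a,b)\ge(1-\varepsilon)s(a,b)>s(a,d)\ge R(a,d)$. ∎

## 5. RELATED WORK

Lizorkin et al. [11] introduced the accuracy estimate, partial sums and threshold sieving from which this paper starts. Their sieve discards small values and so adds an absolute error. Algorithm 1 postpones small values, and discards a contribution only when it is small relative to its recipient. The journal version of [11] and Yu et al. [19] lowered the cost per iteration, the latter to $O(\min\{nm,n^\omega\})$. For absolute accuracy on dense graphs, that method remains faster than Algorithm 2.

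Maehara, Kusumoto and Kawarabayashi [12] developed the linearization (2). Later query algorithms, including SLING [17] and ExactSim [18], also bound absolute error. McAvoy [13] solved a related system, for expected meeting times on undirected graphs, in a near-cubic number of arithmetic operations.

The cost model matters in these comparisons. If exact operations on arbitrarily long numbers have unit cost, repeated squaring of (2) gives relative accuracy with $O(\log(n/\varepsilon))$ fast matrix products. Carrying this out in fixed point uses numbers of about $\Lambda$ bits. Proposition 7 charges for every bit.

The closest work on the error measure concerns diagonally dominant systems. Ghadiri, Nguyen and Yang [9] introduced a threshold decay framework for entrywise approximation. Farfan, Ghadiri and Yang [8] obtained almost-linear time for symmetric diagonally dominant M-matrices. Algorithm 1 combines their idea of lowering a threshold and retiring large entries with residual pushing, as used for PageRank [3]. The SimRank system of a directed graph is not symmetric. Moreover, its partial-sums form can have $\Theta(n^3)$ coefficients, so even a linear-time solver for that system would not give Proposition 7.

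Floating-point products of non-negative matrices generalize min-plus products. Alman and Vassilevska Williams [2] recently obtained a truly subcubic algorithm for the latter, and [7] gives a further improvement. The exponents in these papers exceed 2.99. Even a lossless transfer of their bounds to repeated squaring would therefore be slower than Algorithm 2.

Several ingredients of Sect. 4 come from path algorithms. Random hubs are standard there, for example in Zwick's algorithm [20], and Proposition 3 follows the sorting approach found in [5]. Absorbing extra walk length in closed walks also underlies the CSR expansions of max-plus matrix powers [6]. Those expansions concern a single best walk, whereas Proposition 5 preserves the sum over all walks. To our knowledge, that factorization and the resulting bound for SimRank are new.

## 6. FUTURE WORK

We do not claim that the exponent $(9+\omega)/4$ is optimal. One loss comes from following the walkers for about $\ell^2$ steps to reach a hub set of density about $1/\ell$. Another comes from the $\tilde O(\ell)$ products used to construct the factors. Reducing these costs, and allowing $C$ to approach 1 with $n$, are natural next steps.

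The results here are theoretical. Algorithm 2 has large hidden factors, while Algorithm 1 is simple enough for an experimental comparison with the conventional iteration.

## 7. CONCLUSION

For a fixed decay factor, the absolute accuracy estimate for SimRank can be strengthened to $s^{1+\varepsilon}\le R\le s$ at the asymptotic cost of the partial-sums method. With high probability, inverse-polynomial relative accuracy can be obtained for all pairs of any directed graph in $O(n^{2.843})$ bit operations. Scores separated by a relative gap are then ranked correctly, however small they are.
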